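# Training Cannot Be Skipped: A Tight Lower Bound for Training-Free and Hybrid Neural Architecture Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Training-free *neural architecture search* (NAS) scores networks at initialization to predict their ranking after training, and hybrid NAS corrects such scores with a few training runs. This paper shows that no such method is reliable on every task, with a lower bound that is exact in the number of training steps. We consider any finite search space of wide, bias-free ReLU networks whose infinite-width kernels are not affine images of one another, trained from He initialization by ordinary gradient descent. We prove that *(a)* the data can dictate the ranking of the candidates at every step, and for multilayer perceptrons of different depths even their complete test-error curves, *(b)* the ranking at step $t$ can be hidden from every method that uses fewer than $t$ adaptive rounds of data statistics, even exponentially many and exponentially precise ones, and *(c)* hybrid NAS is therefore no better than random search in the worst case. Training itself uses $t$ rounds, and these results need no complexity assumption. When the whole dataset is given explicitly, we show that predicting the ranking is P-hard.

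## 1 Introduction

Most of the cost of NAS comes from training the candidates. *Training-free* NAS [2, 3, 4] avoids this cost by ranking candidates with a metric computed at initialization. Shu et al. [1] related several gradient-based metrics to the *neural tangent kernel* (NTK) and bounded the generalization error in terms of them. They also proposed HNAS, which tunes a metric using a small number of training runs. Benchmarks, however, show that no known metric is best across tasks [5].

This leaves the basic question of the area unanswered: *can the ranking of trained architectures be predicted without going through training?* Firstly, an upper bound on each candidate's error does not determine their order. Secondly, a counterexample to one metric says nothing about the next. Thirdly, even if initialization is uninformative, a short run of every candidate or a full run of a few candidates might suffice.

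We answer this question negatively for all of these approaches at once. We measure a method by its number of adaptive *rounds* of access to statistics of the data (Sec. 3.3). A training-free metric uses one round, and $T$ steps of gradient descent use $T$ rounds. Our main theorem (Sec. 4.2) constructs tasks on which the candidates follow prescribed learning curves, while $T-1$ rounds reveal essentially nothing about step $T$. Consequently, every training-free metric can be made uncorrelated with the true ranking (Sec. 4.3). Explicit access to the data does not make the ranking easy to compute in parallel (Sec. 4.4). Lastly, hybrid methods can be forced down to the success rate of random search (Sec. 5).

The architectures, their random initialization and the learning rate are fixed before the task is chosen. The width does not grow with $T$, and the input dimension and batch size grow polynomially.

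## 2 Related Works

**Training-free and hybrid NAS.** Guarantees in this area are error bounds in the NTK regime [1], or ranking bounds that depend on how precise the available metrics already are [6]. Hybrid methods remain an active subject [7]. Abbe et al. [8] show that alignment at initialization is necessary for certain networks to learn. Gastpar et al. [9] rule out uniformly tight generalization bounds, and Coalson et al. [10] poison NAS empirically. We know of no earlier lower bound that covers all metrics, early stopping and hybrid search for standard randomly initialized networks.

**Rounds of adaptivity.** Our access model is the statistical query model [11] with queries on several examples [12], and we use the classical Fourier argument for parities [13]. Kasiviswanathan et al. [14] separate one round from two by letting one part of the data hold the key to another. Our chain of keys iterates their idea. One-round lower bounds for linear classifiers appear in [15, 16]. Chains of hidden directions are standard in parallel optimization [17, 18], where the objective is designed freely and queries are local. In our setting queries are global, and a network that we do not control must follow the chain at one link per step.

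**Computation by gradient descent.** Gradient descent can emulate algorithms when the network and its initialization are designed for this purpose [19, 20], or when examples arrive in a designed order [21]. Two-layer networks can acquire new directions step by step [22], and a suitably aligned ReLU unit correlates with a parity [23]. Chen et al. [24] prescribe the shape of a linear regression risk curve as a function of dimension. We prescribe exact error curves over training time, for many deep architectures on one task.

## 3 Notations and Backgrounds

### 3.1 Architectures and Their Kernels

Let $\phi(z)=\max(z,0)$. An *architecture* $A$ consists of a depth $L\ge1$ and coefficients $\mu_{lk}\ge 0$ for $1\le k<l\le L$. Each $l\geq 2$ has some $\mu_{lk}>0$, and each $k<L$ has some $\mu_{lk}>0$. At width $n$ it computes $f(x)=F(Wx;\vartheta)$, where

$$z^1=q,\qquad z^l=\sum_{k<l}\mu_{lk}V^k\phi(z^k),\qquad F(q;\vartheta)=V^L\phi(z^L).$$

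Here $W\in\mathbb R^{n\times D}$, $V^k\in\mathbb R^{n\times n}$ for $k<L$, $V^L\in\mathbb R^{1\times n}$, and $\vartheta=(V^1,\dots,V^L)$. This covers multilayer perceptrons (MLPs), together with arbitrary skip connections and parallel branches after the first layer. We use He initialization: all entries are independent, $\mathcal N(0,2/D)$ in $W$ and $\mathcal N(0,2/n)$ in $\vartheta$.

Let $R(\rho)=\big(\sqrt{1-\rho^2}+(\pi-\arccos\rho)\rho\big)/\pi$ be the arc-cosine kernel [25]. The infinite-width kernel $K_A$ is defined on $[-1,1]$ by

$$Z^1(\rho)=\rho,\quad Q^l(\rho)=Z^l(1)\,R\!\left(\frac{Z^l(\rho)}{Z^l(1)}\right),\quad Z^l=\sum_{k<l}\mu_{lk}^2Q^k,\quad K_A=Q^L. \tag{1}$$

It is continuously differentiable, and $K_A'(1)>0$.

### 3.2 Training

A *task* $\mathcal D$ is a distribution on $\{x\in\mathbb R^D:\|x\|\le1\}\times\{\pm1\}$. Fix the logistic loss or the squared loss $(f-y)^2/2$. All layers are trained by gradient descent with learning rate $\eta$, using backpropagation with $\phi'(0)=0$.

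Each step averages over a batch of $M$ i.i.d. examples, independent of the initialization. Batches of different steps may depend on each other arbitrarily. This includes fresh minibatches, a fixed training set, and population gradients ($M=\infty$). We write $\mathrm{err}_t(A)=\mathbb P_{\mathcal D}(\operatorname{sign}f_t(x)\ne y)$ for the test error after $t$ steps, where output $0$ predicts $+1$.

### 3.3 Training-Free Metrics and Their Generalization

**Definition 1.** An *$(r,b)$-evaluator* is a randomized procedure with unlimited computation that accesses the task in $r$ rounds. In each round it chooses, based on earlier answers, functions $\psi$ from batches of $b$ examples to $[-1,1]$. For each it receives $\mathbb E_{\mathcal D^b}\psi$ plus independent noise uniform on $[-2^{-b},2^{-b}]$. It uses at most $2^b$ functions in total. It knows the search space, the training procedure and the initial weights.

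Any bounded minibatch score, averaged over batches, takes one round. After rescaling or truncation, this includes the gradient norm, SNIP, GraSP, the NTK trace and the NTK condition number used in [1], and any combination of them. Finite-precision scores from a single random minibatch are also covered for large $b$, since indicator queries reveal their joint law. Training all candidates in parallel for $t$ steps with noisy population gradients takes $t$ rounds, and validation takes one more.

## 4 Theoretical Analyses of Training-Free NAS

### 4.1 Distinguishable Search Spaces

To prescribe a ranking, the candidates must differ. We call a search space $\mathcal A$ of $N\ge2$ architectures *distinguishable* if no two of the functions $K_A'$ are proportional. We call it *independent* if these functions are linearly independent.

**Proposition 1.** *(a) Any finite set of MLPs of different depths is independent. (b) Consider networks of any depths with $z^2=V^1\phi(z^1)$, in which each later block is plain, $z^{l+1}=V^l\phi(z^l)$, or residual, $z^{l+1}=z^l+V^l\phi(z^l)$. Any finite set of distinct such networks is distinguishable.*

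The proof is in Appendix A.1. Part (b) covers search spaces whose size is exponential in the depth.

### 4.2 Arbitrary and Unpredictable Learning Curves

Fix an integer $m\ge2$. Call $\xi\in\mathbb R^{\mathcal A}$ *admissible* if its entries are multiples of $1/(2m)$ and

$$\sum_A\big|\xi(A)-\tfrac12\big|<\tfrac12 .$$

For an independent search space, replace this inequality by the weaker condition $0<\xi(A)<1$ for all $A$. A *table* is a sequence $\Xi=(\xi_1,\dots,\xi_T)$ of admissible vectors.

**Theorem 1.** *Let $\mathcal A$ be distinguishable, $m\geq 2$ and $\delta\in(0,1)$. For every sufficiently large width $n$ and every $\eta>0$ there is a constant $C$ with the following property. For all $T,b\ge1$ and $D,M\ge C(Tb)^{46}$, each table $\Xi$ has a random task $\mathcal D_\Xi$ such that:*

*(i) For every realization of the task, with probability at least $1-\delta$ over initializations and batches,*

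$$\mathrm{err}_t(A)=\xi_t(A)\qquad\text{for all }A\in\mathcal A\text{ and }1\le t\le T.$$

*(ii) If $\Xi$ and $\Xi'$ have the same first $r$ vectors, then the output distributions of any $(r,b)$-evaluator on $\mathcal D_\Xi$ and $\mathcal D_{\Xi'}$ are within total variation distance $2^{-b}$.*

The proof is in Appendix A.2. For MLPs of different depths and $m=50$, part (i) says that *every* array of test errors in $\{1\%,\dots,99\%\}$ occurs exactly on some task. Part (ii) holds for all $r$ simultaneously. If the $\xi_t$ are drawn independently, then at every stage of training the next ranking is unpredictable. The number of rounds is tight: once $b$ exceeds a constant multiple of $\log(2T)$, $t$ rounds determine $\xi_t$ (see the remark ending Appendix A.2).

The proof has three ingredients.

1. A suitable data distribution makes gradient descent on any of our networks run a program with integer counters and zero tests. The counters are stored in the columns of $W$, and the ReLU activation pattern performs the tests.
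2. The program follows a chain of secret keys. Each key is masked by a parity on the previous key, and one zero test removes the mask.
3. Each link also writes a combination of the network's own gradients into $W$. This shifts the output of architecture $A$ by a chosen linear functional of $K_A'$, so the same data steer different candidates differently.

### 4.3 Consequences for Training-Free Metrics

Metrics are commonly assessed by their rank correlation with test error.

**Corollary 1.** *In the setting of Theorem 1 with $m=N^2$, there is a distribution over tasks with the following property. For every $(T-1,b)$-evaluator that scores the candidates, the expected Kendall correlation between its scores and $\mathrm{err}_T$ is at most $2\delta+2^{1-b}$ in absolute value.*

The proof is in Appendix A.3. A single task distribution thus defeats all metrics. It also defeats every rule that stops training early and extrapolates within $T-1$ rounds.

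This is consistent with [1], where the width is large relative to the data. In a linearized network with squared loss, the population loss curve depends only on second moments of the initial gradients and residuals, which one round can estimate (cf. [18]). We instead fix the width and let $D$ grow, so that the first layer learns features.

### 4.4 Explicit Access to the Data

A method that holds the whole dataset need not fit Definition 1. The same construction gives a computational barrier for such methods.

**Theorem 2.** *Fix two distinguishable architectures, $\delta\in(0,1)$, a sufficiently large width and a rational $\eta>0$. The following promise problem is P-hard under logspace reductions. The input is $T$ and $D$ in unary, and a task listed as finitely many rational examples with their probabilities. With probability at least $1-\delta$, $T$ steps of full-batch gradient descent give a particular one of the two architectures error $0.01$ and the other error $0.99$. Decide which one.*

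The proof is in Appendix A.4. Forward and backward passes through fixed-depth networks, averages and determinants all have polylogarithmic parallel depth. No metric built from a constant number of such stages solves this problem, unless all of P has randomized parallel algorithms of polylogarithmic depth.

## 5 Hybrid Neural Architecture Search

A *hybrid method with budget $B$* is a $(T-1,b)$-evaluator that may also select $B$ distinct candidates, adaptively and at any time, and observe their complete test-error curves. It finally outputs one candidate. HNAS [1] and RoBoT [6] follow this pattern, with validation error as a noisy observation of test error.

**Corollary 2.** *In the setting of Theorem 1 with $m=50$, there is a distribution over tasks on which, with probability at least $1-\delta$, one candidate has $\mathrm{err}_T=0.01$ and all others have $\mathrm{err}_T=0.5$. Every hybrid method with budget $B$ outputs a candidate with $\mathrm{err}_T<0.5$ with probability at most*

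$$\frac{B+1}{N}+\delta+2^{-b}.$$

The proof is in Appendix A.3. For $B<N$, random search trains $B$ candidates and guesses one more if necessary, which succeeds with probability at least $(B+1)/N-\delta$. It is therefore minimax optimal up to these small terms, in every distinguishable search space.

## 6 Conclusion & Discussion

We have shown that *(a)* data can prescribe the ranking of standard ReLU networks throughout training, *(b)* predicting this ranking can require as many sequential rounds as training, and *(c)* hybrid search has no worst-case advantage over random search. Any guarantee for training-free NAS that covers these networks must therefore restrict the task.

Our tasks are worst-case constructions. Their inputs have small norm and occupy few of the $D$ coordinates. The network outputs stay close to zero, so we control classification error at prescribed steps while the training loss barely changes. We have not optimized the exponent 46 or quantified the required width. Whether the same bound holds for the loss at convergence, or with biases, normalization layers and adaptive optimizers, remains open.

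## Appendix A Proofs

### A.1 Proof of Proposition 1

Let $\tilde R(\rho)=(\rho+R(\rho))/2$. Both $R$ and $\tilde R$ are strictly increasing, strictly convex and $C^1$ on $[-1,1]$. Both map $(-1,1)$ analytically into itself, and their ranges contain $[0,1]$. Since $R'(\rho)=1-\arccos(\rho)/\pi$, their derivatives are positive except for $R'(-1)=0$.

We use a cancellation rule. Let $G$ be analytic on $(-1,1)$ and continuous on $[-1,1]$. If $G\circ R$ or $G\circ\tilde R$ is constant, then $G$ is constant on $[0,1]$ and hence everywhere.

(a) The MLP of depth $L$ has kernel $R^{\circ L}$. Suppose $\sum_{L\ge1}c_LR^{\circ L}$ is constant. By cancellation, $c_1\rho+\sum_{L\ge2}c_LR^{\circ(L-1)}(\rho)$ is constant. Its derivative at $-1$ is $c_1$, so $c_1=0$. Repeating this shows that all $c_L$ vanish.

(b) By (1), each kernel is a positive multiple of a composition of the letters $R$ and $\tilde R$, and distinct networks give distinct words. Suppose two distinct words satisfy $G_1=\alpha G_2+\alpha'$ with $\alpha\ne0$. Cancel their common innermost letters. If one word becomes empty, the other is affine, contradicting strict convexity. Otherwise their innermost letters differ. Then exactly one of the two has derivative zero at $-1$, again a contradiction. ∎

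### A.2 Proof of Theorem 1

#### A.2.1 Gradients at Initialization

Let $\nabla F(q;\vartheta)$ denote the backpropagated gradient in $q$. We omit $\vartheta$ when it equals its initial value $\vartheta_0$. With $J^l=\operatorname{diag}(\mathbf 1\{z^l>0\})$,

$$\beta^L=(V^L)^\top,\qquad \beta^k=(V^k)^\top\sum_{l>k}\mu_{lk}J^l\beta^l,\qquad \nabla F=J^1\beta^1. \tag{2}$$

Multiplying $q$ by a positive number changes neither $\nabla F$ nor the sign of $F$.

Let $h,h'$ be independent standard Gaussian vectors in $\mathbb R^n$, independent of $\vartheta_0$. For a finite set $\mathcal R\subset(-1,1]$ containing $1$, and $w\in\mathbb R^{\mathcal R}$, define

$$h_\rho=\rho h+\sqrt{1-\rho^2}\,h',\qquad g_\rho=\nabla F(h_\rho)-\nabla F(-h),\qquad v=g_1,\qquad u(w)=\sum_{\rho\in\mathcal R}w_\rho g_\rho .$$

The following is the Master Theorem of [26], specialized to our networks. It applies because $V^L$ is centered, independent of the other weights and used only at the output.

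**Lemma A.1** (Yang [26]). *Fix $\rho$. As $n\to\infty$, the average over $i\in[n]$ of any polynomially bounded function of $\big(z_i^l(q),\sqrt n\,\beta_i^l(q)\big)_{l\le L,\ q\in\{h,h_\rho\}}$ converges almost surely to its expectation under a centered Gaussian law. Under this law:*

- *$z^l(h)$ and $z^l(h_\rho)$ have variance $Z^l(1)$ and covariance $Z^l(\rho)$.*
- *The backward variables are independent of the forward variables, and independent across layers.*
- *The two backward variables of layer $L$ have covariance $2$. For $k<L$, their covariance is twice the limiting inner product of the two vectors to which $(V^k)^\top$ is applied in (2).*

**Lemma A.2.** *For fixed $w$, as $n\to\infty$, we have $F(h+u(w))-F(h)\to\sum_\rho w_\rho K_A'(\rho)$ in probability. Moreover, $F(h)\to\mathcal N(0,K_A(1))$ in distribution.*

*Proof.* Let $c_l=Z^l(\rho)/Z^l(1)$, and let $Y^l$ be the limiting inner product of $J^l\beta^l$ at $h$ and at $h_\rho$. Two centered Gaussians with correlation $c$ are both positive with probability $R'(c)/2$. Lemma A.1 thus gives

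$$Y^L=R'(c_L),\qquad Y^k=R'(c_k)\sum_{l>k}\mu_{lk}^2Y^l .$$

This is the chain rule for (1), so $Y^1=K_A'(\rho)$. The vectors $\nabla F(h)$ and $\nabla F(-h)$ have disjoint supports. Hence $\langle\nabla F(h),u(w)\rangle\to\sum_\rho w_\rho K_A'(\rho)$.

It remains to linearize $F$. With probability tending to one, all $V^k$ have operator norm at most $3$. Then $\|u(w)\|\le C_0$, and moving $h$ by at most $C_0$ moves each $z^l$ by at most $C_1$, for constants $C_0,C_1$. Fix $\varepsilon>0$. A unit whose activation changes either has $|z_i^l(h)|\le\varepsilon$ or is one of at most $(C_1/\varepsilon)^2$ other units. Uniformly over $\|q-h\|\le C_0$,

$$\big\|(J^l(q)-J^l(h))\beta^l(h)\big\|^2\le\sum_i\beta_i^l(h)^2\,\mathbf 1\{|z_i^l(h)|\le\varepsilon\}+(C_1/\varepsilon)^2\max_i\beta_i^l(h)^2 .$$

By Lemma A.1, the first term has a limit of order $\varepsilon$. The second tends to zero because $\sum_i\beta_i^l(h)^4=O(1/n)$. Let $\varepsilon\to0$ and induct downwards in (2). This gives $\sup_{\|q-h\|\le C_0}\|\nabla F(q)-\nabla F(h)\|\to0$ in probability. Since $F$ is Lipschitz with gradient $\nabla F$ almost everywhere, the first claim follows.

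Finally, given $z^L$, the output $F(h)$ is centered Gaussian with variance $2\|\phi(z^L)\|^2/n$, which tends to $K_A(1)$. ∎

Call $(q,\vartheta)$ *regular* if the signs in $\{-1,0,1\}$ of all $z_i^l$ and of $F$ are constant in a neighborhood of $(q,\vartheta)$. We need regularity at $\pm v$, which depends on the weights.

**Lemma A.3.** *With probability tending to one as $n\to\infty$, the pair $(q,\vartheta_0)$ is regular for every $q\in\{-h,v,-v\}\cup\{h_\rho:\rho\in\mathcal R\}$.*

*Proof.* Each $z_i^l$, and $F$, is continuous in $(q,\vartheta)$ and agrees at every point with one of finitely many polynomials. Remove the zero sets of all nonzero polynomials among these and their differences. Every remaining pair is regular, so irregular pairs form a Lebesgue null set. This settles $-h$ and $h_\rho$, which have densities and are independent of $\vartheta_0$.

By Lemma A.1, with probability tending to one every layer has an active unit at both $h$ and $-h$. Up to sign, $v_i$ equals $\beta_i^1(h)$ or $\beta_i^1(-h)$. For each activation pattern with an active unit in every layer, $\beta_i^1$ is a nonzero polynomial in $\vartheta$, being a nonempty sum over paths with positive coefficients. So with probability tending to one, $v$ has no zero coordinate.

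Let $\mathcal B$ be the set of $(h,\vartheta)$ for which $v$ has no zero coordinate and $(v,\vartheta)$ is irregular. We show that $\mathcal B$ is null. For a positive diagonal matrix $\Gamma$, let $\mathcal T_\Gamma$ replace $(h,V^1)$ by $(\Gamma^{-1}h,V^1\Gamma)$. By (2), this replaces $v$ by $\Gamma v$. By homogeneity of $\phi$, the new network is regular at $\Gamma v$ exactly when the old one is regular at $\Gamma^2v$.

For almost every $\vartheta$, the irregular inputs $q$ form a null set. If $v$ has no zero coordinate, then $\Gamma\mapsto\Gamma^2v$ is a diffeomorphism onto an open orthant. Hence, for almost every $(h,\vartheta)$, the set of $\Gamma$ with $\mathcal T_\Gamma(h,\vartheta)\in\mathcal B$ is null. By Fubini's theorem, $\mathcal T_\Gamma^{-1}\mathcal B$ is null for some $\Gamma$. As $\mathcal T_\Gamma$ is linear and invertible, $\mathcal B$ is null. The argument for $-v$ is identical. ∎

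Now choose $\mathcal R$ so that restriction to $\mathcal R$ is injective on the span of $\{K_A':A\in\mathcal A\}$. By continuity, we may take $\rho$ and $\sqrt{1-\rho^2}$ rational for all $\rho\in\mathcal R$. Call $s\in\{\pm1\}^{\mathcal A}$ *attainable* if some $w$ satisfies

$$s(A)\sum_\rho w_\rho K_A'(\rho)>0\quad\text{for all }A. \tag{3}$$

For each attainable $s$, fix a rational witness $w_s$, with $w_{-s}=-w_s$. Scale the witnesses so that the left side of (3) always exceeds a threshold that $|\mathcal N(0,K_A(1))|$ passes with probability below $\delta/(8N)$.

By Lemmas A.2 and A.3, for every large $n$ the following holds with probability at least $1-\delta/4$: all candidates satisfy the regularity in Lemma A.3, and $s(A)F(h+u(w_s))>0$ for all attainable $s$. Fix such an $n$. Regularity and strict inequalities persist in a neighborhood. So there are constants $\varepsilon_0\in(0,1)$ and $C$ such that, with probability at least $1-\delta/2$, every candidate satisfies:

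- **(G1)** $\|h\|,\|h'\|,\|\vartheta_0\|\le C$.
- **(G2)** All preactivation signs and the output sign stay constant when $q$ moves by at most $\varepsilon_0$ from a point listed in Lemma A.3 and $\|\vartheta-\vartheta_0\|\le\varepsilon_0$.
- **(G3)** $s(A)F(q;\vartheta)>0$ whenever $s$ is attainable, $\|q-h-u(w_s)\|\le\varepsilon_0$ and $\|\vartheta-\vartheta_0\|\le\varepsilon_0$.

From now on, constants may depend on $\mathcal A,m,\delta,n,\eta$.

#### A.2.2 Gradient Descent Runs Counter Programs

A *program of size $S\ge T$* has at most $S$ scalar *counters*, collected in a vector $k$. It also has $2m-2$ *registers*, each holding a vector in $\mathbb R^{\mathcal R}$, and exactly $S$ *rules*. A rule consists of:

- a target $(j,\rho)$, which is either entry $\rho$ of register $j$, or counter $j$ with $\rho=1$;
- a distribution of test vectors $a$, indexed by the counters and with entries in $\{-1,0,1\}$;
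- a function $c(a)\in[-S,S]$.

Everything starts at zero. In each step, all rules simultaneously add

$$\mathbb E_a\big[c(a)\,\mathbf 1\{\langle a,k\rangle=0\}\big] \tag{4}$$

to their targets. The program is *valid* if, up to time $T$, all counters are integers and each register holds $0$ or some $w_s$. Note that $\|k\|_\infty\le S^3$ up to time $T$.

Assign standard basis vectors $e_j\in\mathbb R^D$ to the counters and registers. Take two further basis vectors $e,e'$ and put $e(\rho)=\rho e+\sqrt{1-\rho^2}\,e'$. Let $c_\ell=1/2$ for the logistic loss and $c_\ell=1$ for the squared loss, so that

$$|\partial_f\ell(f,y)+c_\ell y|\le|f|. \tag{5}$$

For a small rational constant $\omega_0\le1$, fixed in the proof below, set

$$\sigma=\sqrt{2/D},\quad \gamma=\frac1{3m},\quad \omega=\frac{\omega_0}{S^3},\quad \Lambda=\frac{2S^2}{c_\ell\gamma\omega^5},\quad \lambda=\frac{\sigma\Lambda}{\eta}.$$

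The *task of the program* is a mixture of three kinds of examples. In each, $\nu$ and $\zeta$ are independent uniform signs.

- **Rule examples**, with probability $\gamma$. Pick a uniform rule, with target $(j,\rho)$, and draw its test vector $a$. Let $\bar e=e(\rho)$ if $\nu=1$ and $\bar e=-e$ if $\nu=-1$. Set $x=\lambda(\bar e+\omega a+\omega^3\zeta e_j)$. Draw $y\in\{\pm1\}$ with mean $\nu\zeta c(a)/S$.
- **Probes**, with probability $1-2\gamma$. Pick a uniform register $j$. Set $x=\lambda(e+\omega^2\zeta e_j)$ and $y=\zeta$.
- **Counterweights**, with probability $\gamma$. Draw a probe, multiply $x$ by $(1-2\gamma)/\gamma$, and flip $y$.

**Lemma A.4.** *There is a constant $C$ such that the following holds for every valid program and all $D,M\ge CS^{46}$. All inputs have norm at most one. With probability at least $1-\delta$, at each time $t\le T$ at which the registers hold $w_{s_1},\dots,w_{s_{2m-2}}$,*

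$$\mathrm{err}_t(A)=\frac12-\frac1{4m}\sum_{j=1}^{2m-2}s_j(A)\qquad\text{for all }A. \tag{6}$$

*Proof.* We have $\Lambda=O(S^{17})$ and $\|x\|=O(\lambda)=O(S^{17}/\sqrt D)$, which gives the first claim.

For each candidate, put $h=W_0e/\sigma$ and $h'=W_0e'/\sigma$, and assume (G1)–(G3). By Markov's inequality, except with probability $\delta/4$, the counter and register columns of $W_0/\sigma$ have Frobenius norm $O(\sqrt S)$ for every candidate. Assume this too.

Let $k_t$ and $w_{t,j}$ be the program's counters and registers at time $t$. Define

$$\bar W_t=W_0+\frac{\sigma}{\omega^2}\Big(vk_t^\top+\sum_{\text{registers }j}u(w_{t,j})e_j^\top\Big),\qquad \Delta=\frac{\lambda\sigma S^4}{\omega}=O(S^{24}/D).$$

For a rule example, write $\bar h=W_0\bar e/\sigma\in\{h_\rho,-h\}$, and define its ideal gradient by

$$\bar g_t(x)=\begin{cases}\nabla F(\bar h)&\text{if }\langle a,k_t\rangle=0,\\ \nabla F\big(\operatorname{sign}(\langle a,k_t\rangle)\,v\big)&\text{otherwise.}\end{cases}$$

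*Sampling errors.* For each batch, consider the deviation of the batch average of $\mathbf 1_{\text{rule}}\,y\,\bar g_t(x)x^\top/\lambda$ from its mean. Consider also the $\ell_1$ deviation of the batch frequencies of the $8(m-1)$ possible probes and counterweights. Given the initialization, these are errors of empirical averages of fixed bounded functions, so their second moments are $O(1/M)$. By Markov's inequality and a union bound, except with probability $\delta/4$ they are $O(\sqrt{S/M})$ for all steps and candidates. This uses no independence between batches. Assume this event as well.

We prove by induction that, for a constant $C_2$,

$$\|W_t-\bar W_t\|_{\mathrm F}\le\sigma\omega t/S,\qquad \|\vartheta_t-\vartheta_0\|\le C_2t\Delta. \tag{7}$$

This holds at $t=0$. Suppose it holds at $t$. For $C$ large, it implies $\|\vartheta_t-\vartheta_0\|\le\varepsilon_0$.

*Step 1: activation patterns.* Substituting the definitions gives

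$$\frac{W_tx}{\lambda\sigma}=\begin{cases}\bar h+\omega^{-1}\langle a,k_t\rangle v+O(S^3\omega)&\text{for a rule example,}\\ h+\zeta u(w_{t,j})+O(S^3\omega)&\text{for a probe.}\end{cases} \tag{8}$$

The remainder has three sources. The initial counter and register columns contribute $O(S\omega)$. The learned content of a rule's target column contributes $O(S^3\omega)$. The error in (7) contributes $O(\omega)$. These implied constants do not depend on $\omega_0$.

Fix $\omega_0$ so that the remainder is at most $\varepsilon_0$ and $\omega(\|\bar h\|+1)\le\varepsilon_0$ under (G1). If $\langle a,k_t\rangle=0$, the first vector in (8) is within $\varepsilon_0$ of $\bar h$. Otherwise $|\langle a,k_t\rangle|\ge1$ by integrality. After multiplication by $\omega/|\langle a,k_t\rangle|$, the vector is within $\varepsilon_0$ of $\operatorname{sign}(\langle a,k_t\rangle)v$.

For a fixed activation pattern, $\nabla F$ is a polynomial in $\vartheta$ alone. So (G2) gives, on every rule example,

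$$\nabla F(W_tx;\vartheta_t)=\bar g_t(x)+O(S\Delta). \tag{9}$$

It also shows that the prediction on a rule example does not depend on $\zeta$.

*Step 2: upper layers.* By (8), $\|W_tx\|=O(\Delta)$ on all examples. Hence $|f_t(x)|$ and $\|\nabla_\vartheta f_t(x)\|$ are $O(\Delta)$, with constants that use only $\|\vartheta_t-\vartheta_0\|\le\varepsilon_0$. By (5), the second inequality of (7) holds at $t+1$ for a suitable $C_2$.

*Step 3: first layer.* Let $\hat{\mathbb E}$ denote the batch average. By (5),

$$W_{t+1}-W_t=\eta c_\ell\,\hat{\mathbb E}\big[y\,\nabla F(W_tx;\vartheta_t)\,x^\top\big]+O(\eta\lambda\Delta).$$

Under their true frequencies, probes and counterweights cancel exactly in this average, because $\nabla F$ is invariant under positive scaling. By (9) and the sampling bounds,

$$W_{t+1}-W_t=\eta c_\ell\gamma\,\mathbb E_{\text{rule}}\big[y\,\bar g_t(x)\,x^\top\big]+O\Big(\sigma\Lambda\big(\sqrt{S/M}+S\Delta\big)\Big).$$

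Replace $y$ by its mean $\nu\zeta c(a)/S$. Since $\bar g_t$ does not depend on $\zeta$, averaging over $\zeta$ leaves only the term $\lambda\omega^3\zeta e_j$ of $x$. Averaging over $\nu$ gives

$$\mathbb E_\nu[\nu\,\bar g_t(x)]=\tfrac12\,g_\rho\,\mathbf 1\{\langle a,k_t\rangle=0\}.$$

The main term is therefore

$$\frac{\eta c_\ell\gamma\lambda\omega^3}{2S^2}\sum_{\text{rules}}\mathbb E_a\big[c(a)\mathbf 1\{\langle a,k_t\rangle=0\}\big]\,g_\rho e_j^\top .$$

Its prefactor equals $\sigma/\omega^2$, so by (4) it is exactly $\bar W_{t+1}-\bar W_t$. The error term is at most $\sigma\omega/S$ once $\sqrt{S/M}+S\Delta$ is below a small constant times $S^{-21}$. This holds for $D,M\ge CS^{46}$ and completes the induction.

*Step 4: test errors.* On rule examples the prediction ignores $\zeta$, while the label mean is odd in $\zeta$. Their error rate is thus exactly $1/2$. By (8), (G3) and $w_{-s}=-w_s$, the prediction on a probe of register $j$ is $\zeta s_j(A)$. Its counterweight receives the same prediction. If $p$ is the fraction of registers with $s_j(A)=-1$, then

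$$\mathrm{err}_t(A)=\frac\gamma2+(1-2\gamma)p+\gamma(1-p)=\frac{1+(2m-2)p}{2m},$$

which is (6). ∎

#### A.2.3 Prescribing the Learning Curves

We first represent each admissible $\xi$ in the form (6). Put $o=2m(\frac12\mathbf 1-\xi)\in\mathbb Z^{\mathcal A}$. We need $2m-2$ attainable sign vectors with sum $2o$.

If $\mathcal A$ is independent, every sign vector is attainable and $\|o\|_\infty\le m-1$, so this is possible coordinate by coordinate.

Otherwise $\|o\|_1\le m-1$. By distinguishability, the hyperplanes $\{w:\sum_\rho w_\rho K_A'(\rho)=0\}$ are distinct. Choose a point on the hyperplane of $A$ and on no other. Perturbing it to either side gives attainable $s,s'$ that differ only at $A$. The pairs $(s,-s')$ and $(-s,s')$ have sums $\pm2\cdot\mathbf 1_{\{A\}}$, and the pair $(s,-s)$ has sum zero. So $m-1$ pairs suffice.

Fix one representation for each admissible vector. The table then determines target register contents $w_{t,j}$, each depending only on $\xi_t$. Put $w_{0,j}=w_{-1,j}=0$.

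Let $d=16b$. Draw independent uniform *keys* $I_1,\dots,I_{T-1}\subset[d]$ of size $d/2$. Write

$$\chi_I(a)=\prod_{i\in I}a_i,\qquad p_d=\binom{8b}{4b}2^{-8b}\ge\frac1{8b+1}.$$

The program has $T-1$ blocks of $d$ counters, and its rules form $T$ *stages*. Each rule carries an *amount* $\alpha$. Stage $i$ has:

- if $i<T$, one rule for each counter $j$ of block $i$, with $\alpha=\mathbf 1\{j\in I_i\}$;
- one rule for each register entry $(j,\rho)$, with $\alpha=(w_{i,j}-2w_{i-1,j}+w_{i-2,j})_\rho$.

In stage 1, set $a=0$ and $c=\alpha$. In stage $i\ge2$, let $a$ be uniform in $\{\pm1\}^d$ on block $i-1$ and zero elsewhere, and set

$$c(a)=\alpha\,\chi_{I_{i-1}}(a)/p_d .$$

Pad stage 1 with rules of amount zero. This gives a program of size $S=O(Tb)$, where $S$ depends on neither the table nor the keys. Let $\mathcal D_\Xi$ be its task.

Consider a rule of stage $i\ge2$. If block $i-1$ is zero, every test passes, and (4) vanishes because $\mathbb E\chi_{I_{i-1}}(a)=0$. Suppose instead that block $i-1$ is a positive multiple of $\mathbf 1_{I_{i-1}}$. The test then passes exactly when $a$ has $4b$ negative entries in $I_{i-1}$. This has probability $p_d$ and forces $\chi_{I_{i-1}}(a)=1$, so (4) equals $\alpha$.

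By induction, stage $i$ adds nothing before step $i$ and adds its amounts at every step from $i$ on. At time $t$, block $i$ holds $\max(t-i+1,0)\,\mathbf 1_{I_i}$, and register $j$ holds

$$\sum_{i=1}^t(t-i+1)(w_{i,j}-2w_{i-1,j}+w_{i-2,j})=w_{t,j}.$$

The program is valid, and Lemma A.4 proves part (i).

#### A.2.4 Hiding the Future

We may assume $r<T$. Let $\mathcal D^{(i)}$ be $\mathcal D_\Xi$ with the labels of all rule examples from stages after $i$ replaced by uniform signs. It depends only on $I_1,\dots,I_i$ and $\xi_1,\dots,\xi_i$.

**Lemma A.5.** *Fix $i<T$, the keys $I_1,\dots,I_{i-1}$ and a query $\psi$. In expectation over the remaining keys,*

$$\mathbb E\,\big|\mathbb E_{\mathcal D_\Xi^b}\psi-\mathbb E_{(\mathcal D^{(i)})^b}\psi\big|\le2^{-3b}.$$

*Proof.* Record with each example the variables used to generate it. Let $P_0$ be their law when all rule labels are uniform, which does not depend on the keys. Relative to $P_0$, a rule example has density $1+y\bar y$, where $\bar y=\nu\zeta c(a)/S$. Set $\bar y=0$ for other examples.

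In a batch, let $H\subseteq[b]$ index the rule examples from stages after $i$. The difference of expectations equals

$$\mathbb E_{P_0^b}\Big[\psi\prod_{l\notin H}(1+y_l\bar y_l)\sum_{\emptyset\ne H'\subseteq H}\ \prod_{l\in H'}y_l\bar y_l\Big].$$

Condition on all batch variables except the test vectors of the examples in $H$. Then $\psi$ is a function on the uniform cube $\{\pm1\}^{d|H|}$, bounded by one and independent of the keys. The first product is a constant in $[0,2^{b-|H|}]$.

For $l\in H$, the factor $y_l\bar y_l$ is a constant in $[-1,1]$ times $\chi_I(a_l)$, where $I$ is one of $I_i,\dots,I_{T-1}$. So the term indexed by $H'$ is bounded by $2^{b-|H|}$ times the absolute value of one Fourier coefficient of $\psi$. The frequency of this coefficient determines at least one of the random keys. It therefore takes any given value with probability at most $\binom d{d/2}^{-1}\le2^{-d/2}$.

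By Parseval's identity and the Cauchy–Schwarz inequality, the coefficient has expected absolute value at most $2^{-d/4}$. Summing over fewer than $2^{|H|}$ sets $H'$ gives $2^{b-d/4}=2^{-3b}$. ∎

Consider a reference experiment that answers round $i$ using $\mathcal D^{(i)}$. Its output after $r$ rounds has a law that depends on the table only through $\xi_1,\dots,\xi_r$. Its queries in round $i$ are determined by $I_1,\dots,I_{i-1}$ and independent randomness, so Lemma A.5 applies to each of them.

Couple the real and reference experiments with the same keys and evaluator randomness. Couple each pair of noisy answers maximally until the first disagreement. Two uniform laws on intervals of length $2^{1-b}$ whose centers differ by $x$ have total variation distance at most $2^{b-1}|x|$. Hence the probability of any disagreement is at most

$$2^b\cdot2^{b-1}\cdot2^{-3b}=2^{-b-1}.$$

Tables with the same first $r$ vectors have the same reference experiment. The triangle inequality proves part (ii). ∎

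**Remark.** Knowing $I_{i-1}$, an evaluator can read all amounts of stage $i$ in one round. For each target it queries $y\zeta\chi_{I_{i-1}}(a)$, restricted to examples of that stage and target with $\nu=1$. All of this can be read from $(x,y)$, and the parity is omitted for $i=1$. The expectation is $\alpha$ times a known factor of at least $\gamma/(2S^2)$, and $\alpha$ lies in a fixed finite set. Thus, when $b\ge C'\log(2T)$ for a large constant $C'$, $t$ rounds recover all $w_{t,j}$ and hence $\xi_t$.

### A.3 Proofs of Corollaries 1 and 2

In both proofs take $\xi_1=\dots=\xi_{T-1}=\frac12\mathbf 1$ and a random $\xi_T$. By Theorem 1(ii), for every value of $\xi_T$, the output of a $(T-1,b)$-evaluator is within total variation distance $2^{-b}$ of one fixed law.

For Corollary 1, let $\xi_T(A)=\frac12-\tau(A)/(2m)$, where $\tau$ is a uniform bijection from $\mathcal A$ to $[N]$. This is admissible because $N(N+1)/2<N^2$. Scores independent of $\tau$ have expected Kendall correlation zero with $\xi_T$. Since correlations lie in $[-1,1]$, the evaluator's expected correlation with $\xi_T$ is at most $2^{1-b}$ in absolute value. Replacing $\xi_T$ by $\mathrm{err}_T$ adds at most $2\delta$.

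For Corollary 2, draw $A^*$ uniformly. Let $\xi_T(A^*)=0.01$ and $\xi_T(A)=0.5$ otherwise, which is admissible. Simulate the hybrid method while answering each training request with the constant curve $1/2$, and list its $B$ requests and its final choice. This simulation is a $(T-1,b)$-evaluator, so its list contains $A^*$ with probability at most $(B+1)/N+2^{-b}$. If the list misses $A^*$ and the event of Theorem 1(i) holds, the real run coincides with the simulation and returns a candidate of error $0.5$. ∎

### A.4 Proof of Theorem 2

We may assume $\delta<1/2$. We reduce from the monotone circuit value problem, which is P-complete under logspace reductions [27]. Let the circuit have $G$ nodes, and assume without loss of generality that each gate has two distinct inputs. Put $T=G+1$ and $m=50$.

Write $[\cdot]$ for an indicator. For nonnegative counters, each of

$$\mathrm{ON}(i)=1-[k_i=0],\qquad \mathrm{OR}(i,j)=1-[k_i+k_j=0],\qquad \mathrm{AND}(i,j)=\mathrm{ON}(i)+\mathrm{ON}(j)-\mathrm{OR}(i,j)$$

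is a sum of boundedly many terms of the form (4) with deterministic test vectors.

Give every node a counter. In each step, add $1$ to each true input, and add to each gate the OR or AND of its two input counters. Counters never decrease. By induction on depth, the output counter is positive at time $G$ exactly when the circuit is true.

Add clock counters $j_1,\dots,j_G$. In each step, add $1$ to $j_1$ and $\mathrm{ON}(j_{i-1})$ to $j_i$ for $i\geq2$. Then $j_G$ first becomes positive at time $G$.

Two non-proportional functions are linearly independent, so $s=(1,-1)$ is attainable. In each step, add

$$\big(2\,\mathrm{AND}(j_G,\text{output})-\mathrm{ON}(j_G)\big)\,w_s$$

to every register. The registers are zero until time $G$. At time $T$ they hold $w_s$ if the circuit is true and $-w_s$ otherwise. After padding, this is a valid program of size $S=O(G)$. By Lemma A.4, with probability at least $1-\delta$ the errors are $(0.01,0.99)$ in the first case and $(0.99,0.01)$ in the second.

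Take $D=2(C'S^{23})^2$ for a large integer constant $C'$, so that $\sigma$ is rational. The task has $O(G)$ examples. Their coordinates and probabilities are rationals with $O(\log G)$ bits, given by the explicit formulas of Appendix A.2.2. The task can therefore be written down in logarithmic space. ∎
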